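# What BBR Optimizes: Convergence, Starvation, and Oscillation in Fluid Models of Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

BBR is among the most widely deployed congestion-control algorithms (CCAs), yet its stability theory covers only a single bottleneck and replaces its windowed maximum filter by a smooth update. It has thus remained open whether BBR flows converge in a network, and to which allocation.

This paper answers both questions in two fluid models with arbitrary topology. The first model describes window-limited flows that know their propagation delays, with lossless queues that settle between measurements. We prove that any mix of BBRv1 and BBRv2 converges from every initial state, with the actual maximum filter and asynchronous updates at bounded intervals. If window caps are inactive and probes do not move the queues, the limit maximizes RTT-weighted throughput up to the sum of the minimum windows. Generically, no more flow classes than congested links then exceed the minimum window. We also bound the effect of measurement errors and of interacting probes. The second model describes many small BBRv1 flows in shallow buffers. Under continuous adaptation, their long-run throughput is at least $4\ln(5/4)\approx 89\%$ of the maximum on every network, and this constant is sharp. However, on a ring of ten links, almost every trajectory fails to converge.

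## 1 Introduction

The classical theory of congestion control identifies an objective that a CCA implicitly maximizes, and proves that flows reach its optimum in any network [13, 16]. BBR [9] has been deployed without such a theory. The most complete analytical treatment is the fluid model of Scherrer, Legner, Perrig and Schmid [18]. They identify equilibria of BBRv1 and BBRv2 on one bottleneck, prove local stability, and leave multiple bottlenecks to future work.

Two obstacles separate these results from a network theory. First, BBR estimates bandwidth as the *maximum* of its recent delivery rates. This filter has memory and is not differentiable at an equilibrium, so the stability analyses [18, 19] replace it by a first-order differential equation. Second, in a network, each flow reacts to its own combination of queues and losses, and flows that share no link still affect each other.

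In this paper, we keep the filter and show that it helps. Although the maximum may be an old sample, it can only move toward the newest sample, and never past it. In deep buffers, this property makes every update an ascent step for a potential that the queues also maximize. In shallow buffers, we show that convergence can fail.

Our main contributions, in the models of §2 and §3, are as follows:

- We prove global convergence of window-limited BBRv1 and BBRv2 in every deep-buffer network, for arbitrary RTTs, filter lengths, and asynchronous schedules with bounded gaps (Theorem 1).
- For the linear window rules of BBR and inactive caps, we show that the limit solves a linear program up to the minimum windows. This determines the total backlog to the same accuracy and implies generic starvation (Theorem 2).
- We bound the convergence rate and the effect of measurement errors, with constants that do not depend on the topology (Theorem 3). The bound covers BBRv2 probes that move the queues, if only a small fraction of each flow class probes at once (Theorem 4).
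- For many small BBRv1 flows in shallow buffers, we prove a sharp throughput guarantee under continuous adaptation (Theorem 5). We also exhibit rings with permanent oscillation, both under continuous adaptation and under the maximum filter (Theorem 6).

## 2 Network Fluid Model

The network consists of links $\ell$ with capacities $C_\ell>0$. Each of $N$ flows $i$ has a non-empty path $\pi_i$ without repeated links, and a round-trip propagation delay $d_i>0$. The feasible rate vectors form the polytope
$$\mathcal X=\Big\{x\ge0:\ \sum_{i:\,\ell\in\pi_i}x_i\le C_\ell\ \text{ for all }\ell\Big\}.$$
We assume throughout that the network settles between two changes of the bandwidth estimates. Queue transients and feedback delays are therefore not modeled.

**Deep buffers.** Suppose that no buffer overflows and that flow $i$ keeps a window $w_i>0$ in flight. In the model of Mo and Walrand [16], the rates $x\in\mathcal X$, RTTs $\tau$ and queue lengths $q\ge0$ satisfy
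$$w_i=x_i\tau_i,\qquad \tau_i=d_i+\sum_{\ell\in\pi_i}\frac{q_\ell}{C_\ell},\qquad q_\ell>0\ \Rightarrow\sum_{i:\,\ell\in\pi_i}x_i=C_\ell. \tag{1}$$
These are the optimality conditions for maximizing the strictly concave function $\sum_i(w_i\ln x_i-d_ix_i)$ over $\mathcal X$. Hence they determine unique vectors $x(w)$ and $\tau(w)$. For every $y\in\mathcal X$, they imply
$$\sum_i(\tau_i-d_i)\,y_i\ \le\ \sum_\ell q_\ell\ =\ \sum_i(\tau_i-d_i)\,x_i. \tag{2}$$

**Shallow buffers.** Suppose instead that flow $i$ sends at rate $b_i$ and that overloaded links drop the same fraction of every flow [8, 11]. Let link $\ell$ forward the fraction $e^{-\lambda_\ell}$ of its arrivals, where $\lambda_\ell\ge0$. Flow $i$ leaves link $\ell\in\pi_i$ at rate
$$o_{i\ell}=b_i\exp\Big(-\sum_{\ell'\in\pi_i\text{ up to and including }\ell}\lambda_{\ell'}\Big).$$
The link outputs $o_\ell=\sum_{i:\,\ell\in\pi_i}o_{i\ell}$ satisfy
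$$o_\ell\le C_\ell,\qquad \lambda_\ell>0\ \Rightarrow\ o_\ell=C_\ell. \tag{3}$$
The delivery rate is $x_i=b_ie^{-\Lambda_i}$, where $\Lambda_i=\sum_{\ell\in\pi_i}\lambda_\ell$. Unlike [18], we thus account for upstream losses. Lemma 6 shows that (3) has exactly one solution, even in cyclic networks.

## 3 BBR Fluid Model

### 3.1 Description of BBR

A BBR flow takes its largest recent delivery rate as its bandwidth estimate. BBRv1 looks back ten round trips, and BBRv2 looks back two probing cycles. The estimate times the propagation delay is the estimated bandwidth-delay product (BDP). As in the analysis of [18], we assume that flows know $d_i$, and we omit the `ProbeRTT` state.

In deep buffers, competing BBRv1 flows are limited by a window of two estimated BDPs [12, 23]. In the reduced BBRv2 model of [18], a flow cruises with one estimated BDP in flight and probes with $5/4$ of that volume. In shallow buffers, BBRv1 sends at its estimate and probes at $5/4$ of it.

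### 3.2 Deep-Buffer Model

All flows are window-limited; pacing is not modeled.

**Window rule.** Flow $i$ converts a rate $x$ into the window
$$h_i(x)=\min\big(\omega_i,\ \max(\chi_i,\ \varphi_i(x))\big).$$
Here $\chi_i>0$ is a *floor*, which is four packets in BBR, and $\omega_i>\chi_i$ is a *cap*, such as the receive window. The function $\varphi_i:(0,\infty)\to(0,\infty)$ is real analytic, its range contains $[\chi_i,\omega_i]$, and
$$0<\varphi_i'(x)\le\min\big(2d_i,\ \varphi_i(x)/x\big). \tag{4}$$
The following rules qualify, and different flows may use different rules.

| Sender | $\varphi_i(x)$ |
|---|---|
| BBRv1 | $2d_ix$ |
| BBRv1 with an additive allowance $0<\alpha_i<\chi_i$ [4] | $2d_ix+\alpha_i$ |
| BBRv2 whose probes do not move the queues | $\frac54d_ix$ |
| BBRv2 with the probe formula of [18] for a fixed, saturated bottleneck of capacity $C>\omega_i/(5d_i)$ | $5d_iCx/(4C+x)$ |

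For BBRv2, $x$ is the cruising rate and $\varphi_i(x)/d_i$ is the rate measured by a probe. Theorem 4 replaces these formulas by actual probes.

**Maximum filter.** Each flow stores a finite, non-empty set of positive rate samples, which is arbitrary at time $0$. Its window $w_i(t)$ is $h_i$ of the largest stored sample. At step $t$, each flow in a set $I(t)$ discards some old samples, possibly none, and stores the new sample
$$s_i(t)=x_i(w(t))\,e^{\xi_i(t)}.$$
This yields $w(t+1)$. We call $\xi_i(t)$ the measurement error, and call the samples *exact* if all errors vanish. We only require that after an update, all stored samples are among the $K$ most recent samples of the flow.

**Schedule.** Time is divided into *epochs* $t_{k-1}\le t<t_k$, with $t_0=0$. An epoch has at most $M$ steps, and each flow updates at least $K$ and at most $m$ times in it. The schedule is otherwise arbitrary. Every schedule with bounded gaps between the updates of each flow has this form for some $M$ and $m$.

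### 3.3 Shallow-Buffer Model

Here, index $i$ stands for an aggregate of many small BBRv1 flows on one path, with total estimate $b_i$. A single probe then does not change the loss rates, so the measured rates sum to $gx_i$, where $g=5/4$. We consider the continuous adaptation used in [18],
$$\dot b_i=g\,x_i-b_i,\qquad b_i(0)>0, \tag{5}$$
and the synchronous maximum filter,
$$b_i(t+1)=\max_{0\le j<K}\ g\,x_i(t-j). \tag{6}$$
On a single link of capacity $C$, both have equilibrium load $5C/4$. This is the many-flow limit of [18, Theorem 3].

## 4 Theoretical Analysis

We first analyze deep buffers and then shallow buffers. Appendix A contains all proofs.

### 4.1 Deep-Buffer Analysis

#### 4.1.1 Stability Analysis

**Definition 1.** A window vector $w\in\Omega=\prod_i[\chi_i,\omega_i]$ is an *equilibrium* if $w_i=h_i(x_i(w))$ for all $i$.

Let $\psi_i=\ln\varphi_i^{-1}$ and
$$F(w,x)=\sum_i\Big(w_i\ln x_i-d_ix_i-\int_{\chi_i}^{w_i}\psi_i(v)\,dv\Big).$$
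For fixed windows, the network maximizes $F$ over $\mathcal X$. For fixed rates, the window rule $w=h(x)$ maximizes $F$ over $\Omega$. We write the two partial maxima as
$$G(w)=F(w,x(w)),\qquad U(x)=F(h(x),x).$$
Both maximizers are unique, so the envelope theorem gives
$$\partial_iG(w)=\ln x_i(w)-\psi_i(w_i),\qquad \partial_iU(x)=\frac{h_i(x_i)}{x_i}-d_i. \tag{7}$$
By (4), $h_i(x)/x$ is non-increasing. Hence $U$ is a sum of concave per-flow utilities. We denote its maximum over $\mathcal X$ by $U^*$.

**Theorem 1.** *Consider the deep-buffer model with exact samples. For every network, schedule and initial filter state, the windows converge to an equilibrium, and the rates converge to a maximizer of $U$ over $\mathcal X$. All equilibria have the same RTTs. If every $\varphi_i(x)/x$ is strictly decreasing, the equilibrium is unique.*

The theorem needs no small step size, and it gives convergence to a point even if the equilibria form a continuum. On one link with $N$ identical flows and inactive floors and caps, (7) recovers the queuing delays of [18]: $d$ for BBRv1, and $\frac{N-1}{4N+1}d$ for the last rule in the table.

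#### 4.1.2 Objective and Fairness

We now specialize to the linear rules $\varphi_i(x)=\gamma_id_ix$ with $1<\gamma_i\le2$. BBRv1 has $\gamma_i=2$ and BBRv2 has $\gamma_i=5/4$. Define
$$c_i=(\gamma_i-1)\,d_i,\qquad \mathrm{OPT}=\max_{y\in\mathcal X}\sum_ic_iy_i,\qquad X=\sum_i\chi_i.$$
We group the flows into *classes* with a common path, propagation delay and gain $\gamma_i$. A class may consist of one flow.

**Theorem 2.** *Consider an equilibrium of the linear rules in which no flow is at its cap. (No flow is at its cap if $\omega_i>\gamma_id_i\min_{\ell\in\pi_i}C_\ell$ for all $i$.)*

*(a) Every flow has queuing delay $\tau_i-d_i\ge c_i$, with equality if $w_i>\chi_i$.*

*(b) The rates and the total backlog satisfy*
$$\mathrm{OPT}-X\ \le\ \sum_ic_ix_i\ \le\ \mathrm{OPT}\ \le\ \sum_\ell q_\ell\ \le\ \mathrm{OPT}+X.$$

*(c) If the vector of class delays avoids a finite union of hyperplanes, which depends only on the paths and gains, then the number of classes that contain a flow above its floor is at most the number of links with a non-empty queue.*

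A flow at its floor has rate at most $\chi_i/(\gamma_id_i)$, however large the capacities are. In this sense, all remaining classes starve.

#### 4.1.3 Measurement Errors and Actual Probes

To quantify convergence under inexact samples, let
$$W=\sum_i\omega_i,\qquad R=\max\Big(1,\ \max_i\frac{\omega_i}{d_i\,\varphi_i^{-1}(\chi_i)}\Big),\qquad L=1+\lfloor\log_2M\rfloor.$$
For linear rules, $R=\max_i\gamma_i\omega_i/\chi_i$. Let $\Gamma=U^*-G(w(0))$ be the initial potential gap. The error of epoch $k$ is
$$E_k=\sum_{t_{k-1}\le t<t_k}\ \sum_{i\in I(t)}\omega_i\,\xi_i(t)^2.$$

**Theorem 3.** *In the deep-buffer model, suppose that $E_k\le m\varepsilon^2W$ for all $k$, as is the case if all $|\xi_i(t)|\le\varepsilon$. Then for every $T\ge1$,*
$$\frac1T\sum_{k=1}^T\frac{U^*-U\big(x(w(t_k))\big)}{W}\ \le\ 9RL\left(\sqrt{\frac{m\Gamma}{WT}}+m\varepsilon\right).$$

The topology enters this bound only through the initial gap, and the epoch length only through its logarithm.

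The bound allows us to drop the assumption that probes leave the queues unchanged. Consider BBRv2 flows with a common floor $\chi$ and cap $\omega$. With *actual probes*, all flows in $I(t)$ simultaneously multiply their windows by $5/4$, which gives a vector $\tilde w$. Each of them stores the rate $x_i(\tilde w)$ that the network then delivers. Its next cruising window is $d_i$ times its largest stored rate, clipped to $[\chi,\omega]$.

**Theorem 4.** *Suppose that at every step, at most a fraction $\rho$ of the flows in each class probes. Then BBRv2 with actual probes satisfies the bound of Theorem 3 for $\varphi_i(x)=\frac54d_ix$ and $\varepsilon=\rho\,\omega/(2\chi)$.*

For example, let every class have at least $n$ flows, and let the flows probe one at a time in cyclic order. Then $m=K$, $M=KN$ and $\rho=1/n$. For fixed $K$ and $\omega/\chi$, the long-run normalized gap is $O(\log N/n)$, uniformly over all topologies.

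### 4.2 Shallow-Buffer Analysis

BBRv1 ignores loss, so capacity is wasted on packets that are dropped downstream. Nevertheless, the waste is bounded.

**Theorem 5.** *In every shallow-buffer network, every solution of (5) satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\sum_ix_i(t)\,dt\ \ge\ 4\ln\tfrac54\cdot\max_{y\in\mathcal X}\sum_iy_i.$$
*The constant $4\ln\frac54\approx0.8926$ is the best possible.*

The time average is needed, because the rates may not converge. Let the *$n$-ring* be a directed cycle of $n$ unit-capacity links, indexed modulo $n$. Aggregate $k$ traverses the links $k,k+1,\dots,k+n-2$, and thus skips only link $k-1$.

**Theorem 6.**

*(a) On the $n$-ring with $n\ge10$, for Lebesgue-almost every $b(0)>0$, the solution of (5) is bounded, but neither the estimates nor the delivery rates converge.*

*(b) On the $n$-ring with $n\ge30$, let all filters initially hold $K$ copies of the same value $b_0>0$. For every $K\ge1$ and all but countably many $b_0$, neither the estimates nor the delivery rates of (6) converge.*

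The instability in (a) is a traveling wave. When aggregate $k-1$ grows, it concentrates loss on its entry link. This is the one link that aggregate $k$ avoids, so aggregate $k$ grows next.

## 5 Insights and Discussion

### 5.1 Insights into BBR Performance

The first two insights concern the deep-buffer model with linear rules and inactive caps.

**Insight 1. Objective of BBR.** *Up to the floors, flows of one BBR version maximize $\sum_id_ix_i$, the sum of their bandwidth-delay products. The standing backlog is $\gamma-1$ times this maximum.*

Each flow above its floor queues a fixed multiple of its BDP. BBR therefore selects the allocation that makes the total of these queues largest, although it was designed to keep queues short. BBRv2 has the same objective as BBRv1 and, up to the floors, a quarter of its backlog on every network.

**Insight 2. Direction of RTT Unfairness.** *The preference of BBR for long RTTs can reverse across multiple bottlenecks.*

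By Theorem 2(a), a BBRv1 flow with a 50 ms RTT pushes a 30 ms flow on the same path to its floor. Now let the 50 ms flow cross two links, each shared with a one-hop 30 ms flow. Each link then has at least 30 ms of queuing delay. The long flow sees at least 60 ms, and is itself at its floor.

**Insight 3. Role of the Maximum Filter.** *In the deep-buffer model, the window rule alone determines the equilibria. The maximum filter is compatible with convergence to a fair allocation.*

For example, $\varphi_i(x)=d_ix+\alpha_i$ satisfies (4) and has marginal utility $\alpha_i/x$ between floor and cap. This rule gives weighted proportional fairness when those limits are inactive.

### 5.2 Insights into the Models

Upstream losses matter for stability. If they are neglected, then $\lambda_\ell=\ln^+(y_\ell/C_\ell)$, where $y_\ell=\sum_{i:\,\ell\in\pi_i}b_i$ and $\ln^+=\max(0,\ln)$. In that case, (5) ascends the concave function $\sum_ib_i\ln g-\sum_\ell\int_0^{y_\ell}\ln^+(v/C_\ell)\,dv$, and the instability of Theorem 6(a) is invisible.

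Our results are theorems about fluid models, and we have not validated them experimentally. The deep-buffer model omits pacing. Pacing at the estimate is consistent with every BBRv1 equilibrium, but it can constrain transients. Errors in the propagation-delay estimate are also omitted. Experiments show that the fluid model of [18] is less accurate for very deep buffers and for fairness among BBR flows [17]. Finally, the constants in Theorems 3 and 4 make them informative only for small $\varepsilon$ and $\rho$.

## 6 Related Work

The closest work is that of Scherrer et al. [18], from which we take the reduced sender rules. Their models include queue transients, which ours do not, but their stability results are local and concern one bottleneck. A follow-up [19] explains oscillation between BBR and CUBIC on one link through the `ProbeRTT` state. The oscillation in Theorem 6 involves neither CUBIC nor `ProbeRTT`.

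Window-limited operation of BBRv1 was described by Hock et al. [12] and Ware et al. [23], and its RTT bias on one link was modeled by Tao et al. [21]. Arun et al. [4] derive its steady-state relation between rate and delay. Agarwal et al. [1] translate such relations into utilities and observe that the relation of BBR can cause starvation. The static part of our analysis continues this reasoning. None of these works proves convergence of BBR in a network.

The potential $F$ builds on the decomposition into user and network problems of Kelly et al. [13], the window model of [16], and alternating optimization [10]. Akhil and Sundaresan [2] study a related iteration between users and network. Similar potentials govern proportional response in Fisher markets [6], for which Kolumbus et al. [14] prove asynchronous convergence without a filter. For FAST TCP, Wang et al. [22] prove delay-free global stability for general networks in a continuous-time model, and for one link in the self-clocked discrete-time model. Our proofs also use the dyadic decomposition from the Rademacher–Menshov inequality and the finite-length argument of Attouch and Bolte [5].

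The loss model is that of Bonald et al. [8] and Feuillet [11]. Congestion collapse on rings is a textbook phenomenon [15] and underlies Theorem 6(b). Andrews and Slivkins [3] construct oscillations of TCP-like control that are driven by queuing dynamics, which our rings do not have.

## 7 Conclusion

We have developed a network theory for two fluid models of BBR. In deep buffers, window-limited flows with the maximum filter converge to the optimum of an explicit utility. For the linear rules of BBR, this utility is essentially RTT-weighted throughput, which makes starvation generic. In shallow buffers, continuously adapting BBRv1 aggregates always achieve 89% of the maximum throughput on average, but they need not converge. It remains open whether deep-buffer convergence survives BBRv1 pacing and feedback delays.

## References

[1] A. Agarwal, V. Arun, S. Seshan. Contracts: A unified lens on congestion control robustness, fairness, congestion, and generality. arXiv:2504.18786, 2025.

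[2] P. T. Akhil, R. Sundaresan. Network utility maximization revisited: Three issues and their resolution. arXiv:1609.03194, 2016.

[3] M. Andrews, A. Slivkins. Oscillations with TCP-like flow control in networks of queues. arXiv:0812.1321, 2008.

[4] V. Arun, M. Alizadeh, H. Balakrishnan. Starvation in end-to-end congestion control. *ACM SIGCOMM*, 2022.

[5] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming* 116, 2009.

[6] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *ACM EC*, 2011.

[7] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization* 17(4), 2007.

[8] T. Bonald, M. Feuillet, A. Proutière. Is the "law of the jungle" sustainable for the Internet? *IEEE INFOCOM*, 2009.

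[9] N. Cardwell, Y. Cheng, C. S. Gunn, S. Hassas Yeganeh, V. Jacobson. BBR: Congestion-based congestion control. *ACM Queue* 14(5), 2016.

[10] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

[11] M. Feuillet. On the flow-level stability of data networks without congestion control: The case of linear networks and upstream trees. arXiv:1006.2313, 2010.

[12] M. Hock, R. Bless, M. Zitterbart. Experimental evaluation of BBR congestion control. *IEEE ICNP*, 2017.

[13] F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* 49, 1998.

[14] Y. Kolumbus, M. Levy, N. Nisan. Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling. arXiv:2307.04108, 2023.

[15] J.-Y. Le Boudec. Rate adaptation, congestion control and fairness: A tutorial. EPFL lecture notes.

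[16] J. Mo, J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* 8(5), 2000.

[17] F. B. Sarpkaya, A. Srivastava, F. Fund, S. Panwar. BBR's sharing behavior with CUBIC and Reno. arXiv:2505.07741, 2025.

[18] S. Scherrer, M. Legner, A. Perrig, S. Schmid. Model-based insights on the performance, fairness, and stability of BBR. *ACM IMC*, 2022. arXiv:2208.10103.

[19] S. Scherrer, A. Perrig, S. Schmid. A control-theoretic perspective on BBR/CUBIC congestion-control competition. arXiv:2510.22773, 2025.

[20] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[21] Y. Tao, J. Jiang, S. Ma, L. Wang, W. Wang, B. Li. Unraveling the RTT-fairness problem for BBR: A queueing model. *IEEE GLOBECOM*, 2018.

[22] J. Wang, D. X. Wei, S. H. Low. Modelling and stability of FAST TCP. *IEEE INFOCOM*, 2005.

[23] R. Ware, M. K. Mukerjee, S. Seshan, J. Sherry. Modeling BBR's interactions with loss-based congestion control. *ACM IMC*, 2019.

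## A Analysis Proofs

### A.1 Lemmas for Deep Buffers

Norms are Euclidean, and square roots of vectors are taken coordinatewise. We write
$$z=\sqrt w,\qquad S(z)=\sqrt{h(x(w))},\qquad D_k=\sum_{t_{k-1}\le t<t_k}\|z(t+1)-z(t)\|^2.$$
The equilibria correspond to the fixed points of $S$.

**Lemma 1 (Sensitivity).** *For all positive window vectors $w,w'$, both*
$$\sum_i\big(\sqrt{x_i}-\sqrt{x_i'}\big)^2\big(\sqrt{\tau_i}+\sqrt{\tau_i'}\big)^2\quad\text{and}\quad\sum_i\big(\sqrt{x_i}+\sqrt{x_i'}\big)^2\big(\sqrt{\tau_i}-\sqrt{\tau_i'}\big)^2$$
*are at most $4\|z-z'\|^2$. Moreover, $\|S(z)-S(z')\|^2\le2\|z-z'\|^2$.*

*Proof.* Apply (2) at $w$ with $y=x'$ and at $w'$ with $y=x$, and add. This gives
$$\sum_i(x_i-x_i')(\tau_i-\tau_i')\ge0. \tag{8}$$
Let $P_i=\sqrt{x_i\tau_i}-\sqrt{x_i'\tau_i'}=z_i-z_i'$ and $Q_i=\sqrt{x_i\tau_i'}-\sqrt{x_i'\tau_i}$. Then
$$P_i\pm Q_i=\big(\sqrt{x_i}\mp\sqrt{x_i'}\big)\big(\sqrt{\tau_i}\pm\sqrt{\tau_i'}\big).$$
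So (8) says that $\|Q\|\le\|P\|$. Hence $\|P\pm Q\|\le2\|P\|$, which proves the first claim.

By (4), the derivative of $\sqrt{\varphi_i(x)}$ with respect to $\sqrt x$ is
$$\sqrt{\varphi_i'(x)}\cdot\sqrt{x\varphi_i'(x)/\varphi_i(x)}\le\sqrt{2d_i}.$$
Clipping preserves this Lipschitz bound. Since $(\sqrt{\tau_i}+\sqrt{\tau_i'})^2\ge4d_i$, we obtain
$$\|S(z)-S(z')\|^2\le2\sum_id_i\big(\sqrt{x_i}-\sqrt{x_i'}\big)^2\le2\|z-z'\|^2.\qquad\square$$

In particular, $x(w)$ is continuous and positive on the compact set $\Omega$, and $\ln x_i(w)$ is Lipschitz in $z$ there.

**Lemma 2 (Equilibria).** *We have $\max_\Omega G=U^*$, and an equilibrium exists. Every equilibrium $w$ satisfies $G(w)=U(x(w))=U^*$, and all equilibria have the same RTTs.*

*Proof.* The suprema of $G$ and $U$ both equal the supremum of $F$, and $G$ attains it on $\Omega$. If $w$ maximizes $G$, then it maximizes $F(\cdot,x(w))$, so $w=h(x(w))$.

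At any equilibrium, $G(w)=U(x(w))$, and (7) gives $\partial_iU(x(w))=\tau_i-d_i$. By (2) and concavity, $x(w)$ maximizes $U$.

At an equilibrium, $\tau_i=h_i(x_i)/x_i$ is a non-increasing function of $x_i$. For two equilibria, every term of (8) is thus non-positive, and hence zero. So $\tau_i=\tau_i'$ or $x_i=x_i'$, and the latter also implies $\tau_i=\tau_i'$. $\square$

**Lemma 3 (Ascent).** *At every step,*
$$G(w(t+1))-G(w(t))\ \ge\ \tfrac12\|z(t+1)-z(t)\|^2-2\sum_{i\in I(t)}\omega_i\,\xi_i(t)^2.$$

*Proof.* Write $w=w(t)$, $w^+=w(t+1)$ and $x=x(w)$, and let $i\in I(t)$. If $a$ and $a^+$ are the largest stored samples before and after the update, then
$$s_i\le a^+\le\max(a,s_i).$$
Thus $a^+$ lies between $a$ and $s_i$, whichever samples were discarded. Since $h_i$ is monotone, $w_i^+$ lies between $w_i$ and $h_i(s_i)$.

From $G(w^+)\ge F(w^+,x)$ and $\ln x_i=\ln s_i-\xi_i$, we get
$$G(w^+)-G(w)\ge\sum_{i\in I(t)}\Big(\int_{w_i}^{w_i^+}\big(\ln s_i-\psi_i(v)\big)\,dv-\xi_i\,(w_i^+-w_i)\Big).$$
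By (4), $\psi_i'(v)\ge1/v$. There are two cases in which the window moves.

- If $w_i<w_i^+\le h_i(s_i)$, then $h_i(s_i)>\chi_i$, so $\varphi_i(s_i)\ge w_i^+$. For $v\in[w_i,w_i^+]$, the integrand is at least $\psi_i(w_i^+)-\psi_i(v)\ge\ln(w_i^+/v)$.
- If $h_i(s_i)\le w_i^+<w_i$, then $h_i(s_i)<\omega_i$, so $\varphi_i(s_i)\le w_i^+$. For $v\in[w_i^+,w_i]$, the integrand is at most $\ln(w_i^+/v)$, and the direction of integration is reversed.

In both cases, the integral is at least
$$\int_{w_i}^{w_i^+}\ln\frac{w_i^+}{v}\,dv=w_i^+-w_i-w_i\ln\frac{w_i^+}{w_i}\ \ge\ (z_i^+-z_i)^2,$$
where we used $\ln r\le2(\sqrt r-1)$. Finally,
$$|\xi_i(w_i^+-w_i)|\le2\sqrt{\omega_i}\,|\xi_i|\,|z_i^+-z_i|\le\tfrac12(z_i^+-z_i)^2+2\omega_i\xi_i^2.\qquad\square$$

Summing Lemma 3 over $T$ epochs gives
$$\sum_{k=1}^TD_k\le2\Gamma+4\sum_{k=1}^TE_k. \tag{9}$$

**Lemma 4 (Residual).** *The vector $r_k=S(z(t_k))-z(t_k)$ satisfies $\|r_k\|^2\le4mL^2D_k+E_k/2$.*

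*Proof.* Flow $i$ updates at least $K$ times in epoch $k$, so its largest sample at time $t_k$ was taken at some step $\theta_i$ of this epoch:
$$w_i(t_k)=h_i(s_i(\theta_i)). \tag{10}$$
By (4), $\ln h_i(x)$ is 1-Lipschitz in $\ln x$. Hence $|z_i(t_k)-S_i(z(\theta_i))|\le\frac12\sqrt{\omega_i}\,|\xi_i(\theta_i)|$, and
$$\|r_k\|^2\le2\sum_i\big(S_i(z(t_k))-S_i(z(\theta_i))\big)^2+E_k/2.$$

The times $\theta_i$ differ between flows, so Lemma 1 does not apply directly. For $0\le j<L$, let the *blocks of level $j$* be the intervals $[t_k-(p+1)2^j,\ t_k-p2^j]$, with integer $p\ge0$, that lie in $[t_{k-1},t_k]$. Let $\Delta_B$ denote the increment over block $B$.

By the binary expansion of $t_k-\theta_i\le M$, the interval $[\theta_i,t_k]$ is a concatenation of at most $L$ blocks. The Cauchy–Schwarz inequality and Lemma 1 give
$$\sum_i\big(S_i(z(t_k))-S_i(z(\theta_i))\big)^2\le L\sum_B\|\Delta_BS(z)\|^2\le2L\sum_B\|\Delta_Bz\|^2,$$
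where the sums run over all blocks of all levels. Each coordinate of $z$ changes at most $m$ times in the epoch. By Cauchy–Schwarz again, the blocks of one level contribute at most $mD_k$ to the last sum. There are $L$ levels, which proves the claim. $\square$

**Lemma 5 (Gap).** *For every $w\in\Omega$, we have $U^*-U(x(w))\le2R\sqrt W\,\|S(z)-z\|$.*

*Proof.* Let $x^*$ be the rate vector of an equilibrium, so that $x_i^*\le\omega_i/d_i$. Write $x=x(w)$ and $h_i=h_i(x_i)$. Concavity, (7), and (2) with $y=x^*$ give
$$U^*-U(x)\le\sum_i\Big(\frac{h_i}{x_i}-d_i\Big)(x_i^*-x_i)\le\sum_i(h_i-w_i)\Big(\frac{x_i^*}{x_i}-1\Big).$$
If $h_i\le w_i$, the $i$-th term is at most $w_i-h_i$. Otherwise $h_i>\chi_i$, so $x_i>\varphi_i^{-1}(\chi_i)$, and the term is at most $R(h_i-w_i)$. Since $|h_i-w_i|\le2\sqrt{\omega_i}\,|S_i(z)-z_i|$, the claim follows from Cauchy–Schwarz. $\square$

### A.2 Proof of Theorem 1

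With exact samples, (9) gives $D_k\to0$, and Lemma 4 gives $r_k\to0$. Hence every limit point of $w(t_k)$ is an equilibrium. Let $f=U^*-G$ on $\Omega$ and $f=+\infty$ elsewhere. By Lemmas 2 and 3, the values $f_k=f(w(t_k))$ decrease to $0$.

It remains to prove convergence to a single point. If $f_k=0$ for some $k$, then Lemma 3 forces the windows to stay constant from then on. So assume that all $f_k>0$.

We use the Łojasiewicz inequality [7, Theorem 3.1]. Let $f$ be subanalytic, with closed domain, and continuous on that domain. Then near each critical point $\bar w$, there are $\beta\in[0,1)$ and $\kappa>0$ such that
$$|f(w)-f(\bar w)|^\beta\le\kappa\operatorname{dist}(0,\partial f(w))\qquad\text{whenever }f(w)\ne f(\bar w),$$
where $\partial f$ is the limiting subdifferential.

Our function qualifies. By (1) and Lemma 1, the set $\{(w,x(w)):w\in\Omega\}$ is compact and semialgebraic. The function $F$ is analytic near this set, so the graph of $G$ is subanalytic. The equilibria form a compact set of minimizers of $f$. By a finite cover, one pair $(\beta,\kappa)$ is valid at $w(t_k)$ for all large $k$.

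Since $G$ is continuously differentiable, $\partial f(w)=-\nabla G(w)+N_\Omega(w)$, where $N_\Omega$ is the normal cone. By (10), $w_i(t_k)$ maximizes
$$v\mapsto v\ln x_i(w(\theta_i))-\int_{\chi_i}^v\psi_i$$
over $[\chi_i,\omega_i]$. Hence the vector with entries $\ln x_i(w(\theta_i))-\psi_i(w_i(t_k))$ lies in $N_\Omega(w(t_k))$. By (7), $\partial f(w(t_k))$ therefore contains the vector with entries
$$\ln x_i(w(\theta_i))-\ln x_i(w(t_k)).$$
The path of $z$ during epoch $k$ has length at most $\sqrt{MD_k}$, so this vector has norm $O(\sqrt{D_k})$. For large $k$, we conclude that $0<f_k^\beta\le\kappa_1\sqrt{D_k}$ with a constant $\kappa_1$.

Concavity of $u\mapsto u^{1-\beta}$ and Lemma 3 now give
$$f_k^{1-\beta}-f_{k+1}^{1-\beta}\ge(1-\beta)f_k^{-\beta}(f_k-f_{k+1})\ge\frac{1-\beta}{2\kappa_1}\cdot\frac{D_{k+1}}{\sqrt{D_k}}.$$
Consequently,
$$2\sqrt{D_{k+1}}\le\sqrt{D_k}+\frac{D_{k+1}}{\sqrt{D_k}}\le\sqrt{D_k}+\frac{2\kappa_1}{1-\beta}\big(f_k^{1-\beta}-f_{k+1}^{1-\beta}\big).$$
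Summation shows that $\sum_k\sqrt{D_k}<\infty$. Thus the path of $z$ has finite length, and $w(t)$ converges to an equilibrium.

Lemma 2 gives optimality and equal RTTs. If $\varphi_i(x)/x$ is strictly decreasing, then so is $h_i(x)/x$. The RTTs then determine the rates and the windows. $\square$

### A.3 Proof of Theorem 2

Below the caps, an equilibrium satisfies $w_i=\max(\chi_i,\gamma_id_ix_i)$. Division by $x_i$ gives (a).

By (a) and (2), every $y\in\mathcal X$ satisfies $\sum_ic_iy_i\le\sum_\ell q_\ell$, so $\mathrm{OPT}\le\sum_\ell q_\ell$. Conversely,
$$\sum_\ell q_\ell=\sum_i(w_i-d_ix_i)\le\sum_ic_ix_i+X\le\mathrm{OPT}+X.$$
These inequalities give (b).

For (c), let $\mathcal J$ be the set of classes with a flow above its floor, and let $\mathcal P$ be the set of links with $q_\ell>0$. By (a), the vector $(c_j)_{j\in\mathcal J}$ lies in the column space of the $\mathcal J\times\mathcal P$ incidence matrix. If $|\mathcal J|>|\mathcal P|$, this space is proper, so the class delays satisfy a non-trivial linear equation. There are only finitely many pairs $(\mathcal J,\mathcal P)$. $\square$

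### A.4 Proof of Theorem 3

Lemma 4, (9) and the hypothesis on $E_k$ give
$$\frac1T\sum_{k=1}^T\|r_k\|^2\le\frac{8mL^2\Gamma}{T}+17m^2L^2\varepsilon^2W.$$
By Lemma 5 and Cauchy–Schwarz, the average of $U^*-U(x(w(t_k)))$ is at most
$$2R\sqrt W\Big(L\sqrt{8m\Gamma/T}+\sqrt{17}\,mL\varepsilon\sqrt W\Big).$$
Division by $W$ proves the theorem, since $2\sqrt8<2\sqrt{17}<9$. $\square$

### A.5 Proof of Theorem 4

Actual probing is the deep-buffer model with $\varphi_i(x)=\frac54d_ix$ and samples $s_i=\frac45x_i(\tilde w)=w_i/\tau_i(\tilde w)$. The error is thus $\xi_i=\ln\big(\tau_i(w)/\tau_i(\tilde w)\big)$, which is the same for all flows of a class.

Fix a step. Let class $j$ have $p_j$ probing flows, total windows $V_j\le\tilde V_j$, total rates $y_j,\tilde y_j$, and RTTs $\tau_j,\tilde\tau_j$, where tildes refer to $\tilde w$. Put $\xi_j=\ln(\tau_j/\tilde\tau_j)$ and $\eta=\rho\omega/\chi$. Then
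$$p_j\omega\le\eta V_j,\qquad \tilde V_j-V_j\le p_j\omega/4.$$

The class totals solve (1) in the network that has one flow per class, so Lemma 1 applies to them. We have
$$\big(\sqrt{y_j}+\sqrt{\tilde y_j}\big)\,\big|\sqrt{\tau_j}-\sqrt{\tilde\tau_j}\big|\ \ge\ \sqrt{V_j}\,\big(e^{|\xi_j|/2}-1\big)\ \ge\ \tfrac12\sqrt{V_j}\,|\xi_j|.$$
For the first inequality, keep only the term $\sqrt{y_j}$ if $\tilde\tau_j\ge\tau_j$, and only the term $\sqrt{\tilde y_j}$ otherwise. Lemma 1 now gives
$$\sum_jV_j\xi_j^2\le16\sum_j\Big(\sqrt{\tilde V_j}-\sqrt{V_j}\Big)^2\le\sum_j\frac{(p_j\omega)^2}{4V_j}\le\frac\eta4\sum_jp_j\omega.$$
Therefore
$$\sum_{i\in I(t)}\omega\,\xi_i^2=\sum_jp_j\omega\,\xi_j^2\le\eta\sum_jV_j\xi_j^2\le\frac{\eta^2}{4}\,\omega\,|I(t)|.$$
Each flow probes at most $m$ times per epoch, so $E_k\le m(\eta/2)^2W$. $\square$

### A.6 Well-Posedness of the Shallow-Buffer Model

**Lemma 6.** *For every $b\ge0$, (3) has a unique solution $\lambda(b)$. It is continuous on $\{b\ge0\}$ and locally Lipschitz on $\{b>0\}$. It is smooth near every $b>0$ at which all $\lambda_\ell>0$.*

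*Proof.* The solutions are the fixed points of the map $\lambda\mapsto\big(\ln^+(e^{\lambda_\ell}o_\ell/C_\ell)\big)_\ell$. The arrival rate $e^{\lambda_\ell}o_\ell$ is at most $\sum_ib_i$, so this map sends the non-negative orthant into a compact cube. Brouwer's theorem gives existence, and all solutions lie in that cube.

Next, fix $\lambda\ge0$ and a direction $\delta$. Consider one flow. Number its links $1,\dots,H$ in path order, let $a_1\ge\dots\ge a_H\ge a_{H+1}=0$ be its outputs, and put $\sigma_j=\delta_1+\dots+\delta_j$. The derivative of $a_j$ in direction $\delta$ is $-a_j\sigma_j$. Since $2\delta_j\sigma_j=\sigma_j^2-\sigma_{j-1}^2+\delta_j^2$, summation by parts gives
$$2\sum_ja_j\delta_j\sigma_j=\sum_j(a_j-a_{j+1})\sigma_j^2+\sum_ja_j\delta_j^2\ \ge\ \sum_ja_j\delta_j^2.$$
Summing over all flows, we obtain
$$-\delta^{\mathsf T}(D_\lambda o)\,\delta\ \ge\ \tfrac12\sum_\ell o_\ell\,\delta_\ell^2. \tag{11}$$

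Let $\lambda,\lambda'$ solve (3) for $b,b'$, and put $\delta=\lambda-\lambda'$. Conditions (3) imply $\delta^{\mathsf T}\big(o(\lambda,b)-o(\lambda',b')\big)\ge0$. Integrating (11) along the segment from $\lambda'$ to $\lambda$ therefore gives
$$\tfrac12\sum_\ell\delta_\ell^2\int_0^1o_\ell(\lambda'+u\delta,b)\,du\ \le\ \delta^{\mathsf T}\big(o(\lambda',b)-o(\lambda',b')\big).$$
For $b=b'$, this forces $\delta_\ell=0$ on every link with traffic. On the other links, both solutions vanish. This proves uniqueness.

For $b,b'$ in a compact subset of $\{b>0\}$, the integrals of all used links are bounded below, and the right side is $O(\|\delta\|\,\|b-b'\|)$. This proves the Lipschitz property. Continuity on $\{b\ge0\}$ holds because $\lambda(b)$ is locally bounded and has a closed graph.

If all $\lambda_\ell>0$, then (3) locally reads $o(\lambda,b)=C$. The Jacobian $D_\lambda o$ is invertible by (11), so the implicit function theorem gives smoothness. $\square$

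Since $-b_i\le\dot b_i\le g\max_\ell C_\ell-b_i$, the solutions of (5) are unique, positive, bounded, and defined for all $t\ge0$.

### A.7 Proof of Theorem 5

Let $y\in\mathcal X$. By (5) and $e^u-1\ge u$,
$$\frac{d}{dt}\ln b_i=ge^{-\Lambda_i}-1\ge\ln g-\Lambda_i.$$
By (3),
$$\sum_iy_i\Lambda_i\le\sum_\ell C_\ell\lambda_\ell=\sum_i\sum_{\ell\in\pi_i}o_{i\ell}\lambda_\ell\le\sum_i\sum_{\ell\in\pi_i}o_{i\ell}\big(e^{\lambda_\ell}-1\big)=\sum_i(b_i-x_i).$$
The last step holds because $o_{i\ell}(e^{\lambda_\ell}-1)$ is the rate that aggregate $i$ loses at link $\ell$. Since $b_i-x_i=(g-1)x_i-\dot b_i$, we obtain
$$(g-1)\sum_ix_i\ \ge\ \ln g\sum_iy_i+\frac{d}{dt}\sum_i(b_i-y_i\ln b_i).$$
The last sum is bounded below. Averaging over $[0,T]$ proves the bound, with constant $\ln g/(g-1)=4\ln\frac54$.

For sharpness, consider the $n$-ring and put $H=n-1$. Summing the capacity constraints shows that the maximum throughput is $n/H$. In a symmetric state with common loss exponent $\lambda>0$, (3) reads $b\sum_{j=1}^He^{-j\lambda}=1$. Equivalently,
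$$x=\frac{e^\lambda-1}{e^{H\lambda}-1},\qquad b=xe^{H\lambda}. \tag{12}$$
The choice $\bar\lambda=(\ln g)/H$ gives a rest point, with common estimate $\bar b$. Its throughput is the fraction $H(g^{1/H}-1)/(g-1)$ of the maximum. This fraction tends to $\ln g/(g-1)$ as $n\to\infty$. $\square$

### A.8 Proof of Theorem 6

Under both (5) and (6), convergence of the delivery rates implies convergence of the estimates. It thus suffices to consider the estimates.

**Part (a).** Let $\Lambda=\sum_k\lambda_k$, so that $\Lambda_k=\Lambda-\lambda_{k-1}$. Between links $k-1$ and $k$, aggregate $k+1$ leaves the ring and aggregate $k$ enters. Hence
$$e^{\lambda_k}o_k=o_{k-1}+b_k-x_{k+1}. \tag{13}$$

*Step 1: The only possible limit is symmetric.* Suppose that $b(t)$ converges. By Lemma 6, so do the growth rates $ge^{-\Lambda_k}-1$. In the limit, $\Lambda_k\ge\ln g$ for all $k$, with equality if $b_k>0$. Some link therefore has loss, so some $b_k$ is positive. Moreover, $b_k>0$ implies that $\lambda_{k-1}=\max_j\lambda_j>0$.

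If $b_{k+1}>0$, then $\lambda_k>0$, so the left side of (13) exceeds $1\ge o_{k-1}$. Hence $b_k>x_{k+1}>0$. By induction around the ring, all $b_k$ are positive, and all $\lambda_k$ equal $\bar\lambda$. Now (13) reads $b_k-b_{k+1}/g=e^{\bar\lambda}-1$. Since $g>1$, this cyclic system has the unique solution $b_k=\bar b$.

*Step 2: This limit is unstable.* Near the symmetric point, all links are saturated and the vector field is smooth. Put $b_k=\bar b(1+u_k)$ and $\lambda_k=\bar\lambda+\delta_k$. Linearizing (13) and (5) gives
$$e^{\bar\lambda}\delta_k=\bar b\,u_k-\frac{\bar b}{g}\Big(u_{k+1}+\delta_k-\sum_j\delta_j\Big),\qquad \dot u_k=\delta_{k-1}-\sum_j\delta_j.$$
Take $u_k=\zeta^k$ with $\zeta=e^{2\pi\mathrm i/n}$. The linear map $u\mapsto\delta$ commutes with rotation of the ring, so $\delta$ is a multiple of $u$ and $\sum_j\delta_j=0$. With $A=e^{\bar\lambda}/\bar b+1/g>0$, we get
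$$\delta_k=\frac{u_k-u_{k+1}/g}{A},\qquad \dot u_k=\frac{\zeta^{-1}-4/5}{A}\,u_k.$$
For $n\ge10$, we have $\cos(2\pi/n)\ge\cos(\pi/5)>0.809$. So this eigenvalue has positive real part.

*Step 3: Almost no trajectory converges.* We use the center-stable manifold theorem [20, Theorem III.7]. If a $C^1$ local diffeomorphism has an eigenvalue of modulus above $1$ at a fixed point, then the points whose forward orbits stay in a sufficiently small neighborhood lie in a $C^1$ disc $Z$ of positive codimension.

By Step 2, the theorem applies to the time-one map $\Phi$ of (5). By Step 1, every convergent trajectory starts in $\bigcup_{j\ge0}\Phi^{-j}(Z)$. The vector field is locally Lipschitz on $\{b>0\}$, so each $\Phi^{-j}$ is locally Lipschitz on its domain and preserves null sets. The union is therefore a null set.

**Part (b).** By uniqueness in Lemma 6, the state remains symmetric. Let $f(b)=gx$ be the sample obtained at common estimate $b$. For $b\le1/H$, there is no loss and $f(b)=gb$. For $b>1/H$, (12) shows that $b$ is strictly increasing in $\lambda$ and $x$ is strictly decreasing. Hence $f$ is at most two-to-one, and its only positive fixed point is $\bar b$.

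At $\bar\lambda$, (12) gives
$$\mu:=-\frac{d\ln x}{d\lambda}=5H-\frac{1}{1-e^{-\bar\lambda}},\qquad \frac{d\ln b}{d\lambda}=H-\mu>0.$$
We use $1/(1-e^{-\lambda})\le1/\lambda+1/2+\lambda/12$ and $1/\ln g<4.482$. For $H\ge29$, these bounds give
$$\mu>0.518H-0.501>H/2.$$
Thus $f'(\bar b)=-\mu/(H-\mu)<-1$. In particular, $|f(b)-\bar b|\ge|b-\bar b|$ near $\bar b$.

Every value $b(t)$ is an iterate of $b_0$ under $f$. Since $f$ is at most two-to-one, only countably many $b_0$ have an iterate equal to $\bar b$. For any other $b_0$, we have $b(t)\ne\bar b$ for all $t$.

Suppose that $b(t)$ converges. The limit is not $0$, because $b(t+1)\ge g\,b(t)$ whenever $b(t)\le1/H$. By (6) and continuity, the limit is therefore $\bar b$. For large $t$, we have $b(t+1)=f(b(t-j))$ for some $0\le j<K$, and hence
$$|b(t+1)-\bar b|\ \ge\ \min_{0\le j<K}|b(t-j)-\bar b|.$$
The minimum on the right is thus positive and eventually non-decreasing in $t$. This contradicts convergence to $\bar b$. $\square$
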